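# SAMPLING OF NEAR LOG-CONCAVE FUNCTIONS: A PROOF BY CUTTING BOXES

Claude

*Autonomous unpublished manuscript*

**Abstract** Applegate and Kannan showed that a random walk on a grid samples efficiently from a positive function on a cube, provided the logarithm of the function is Lipschitz and is concave up to a bounded additive error. Their result rests on a weighted isoperimetric inequality for convex sets. We prove this inequality, with the same hypotheses and the same constant, by one induction on pairs of boxes. The inductive step is a cut parallel to a coordinate hyperplane, and the base case comes from the inequality of arithmetic and geometric means. The proof needs no reduction to needles, Ham-Sandwich theorem, Brunn-Minkowski theorem or transport map. We then derive their bounds on the conductance of the walk and on the time to sample from a fine grid.

## 1 Introduction

Let $F$ be a positive function on the cube $A=[0,d]^n$, where $d$ is a positive integer, and put $f=\ln F$. Throughout, $|\cdot|$ is the $l_\infty$ norm, and distances and diameters refer to this norm. We assume that $\alpha>0$ and $\beta\ge 0$ are such that

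$$|f(x)-f(y)|\le \alpha|x-y|, \tag{1}$$

$$f((1-s)x+sy)\ge (1-s)f(x)+sf(y)-\beta \tag{2}$$

for all $x,y$ in the domain of $F$ and all $s\in[0,1]$. We write $\mu(E)=\int_E F$.

Under these assumptions we prove three results of Applegate and Kannan (1991).

1. **Weighted isoperimetry** If a convex set of diameter at most $d$ is the union of measurable sets $K_1$, $B$, $K_2$, and $K_1$ is at distance at least $t>0$ from $K_2$, then
$$\min\{\mu(K_1),\mu(K_2)\}\le \frac dt\,e^\beta\mu(B).$$

2. **Rapid mixing** Their random walk on cubes of side $1/\lceil\alpha\rceil$ has conductance at least
$$\frac{1}{4e\,nd\lceil\alpha\rceil e^\beta}.$$
Their statement has $e^2$ in place of $e$.

3. **Sampling** Let $L$ be the grid $\gamma\mathbf Z^n$, where $0<\gamma\le 1/\lceil\alpha\rceil$. A point of $L\cap A$ can be drawn with probabilities proportional to $F$, up to a total error $\epsilon\le 1/2$, in an expected number
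$$O\!\left(n^2d^2\lceil\alpha\rceil^2e^{2\beta}\Big(\log\frac1\epsilon+\log\frac1{q(x_0)}\Big)\right)$$
of steps of the walk. Here $q(x_0)$ is the stationary probability of the initial state.

The difficulty lies in the first result, and that is where our proof differs from theirs. We deduce the other two along their lines. The only theorem we quote is that of Sinclair and Jerrum (1989) on general reversible chains, which is used to pass from 2) to 3). Applegate and Kannan go on to use the sampler as a subroutine for integration and for volume computation. We do not repeat those applications.

We know of three earlier approaches to inequalities like 1).

The first reduces the problem to one dimension, an idea going back to Payne and Weinberger (1960). Following Lovász and Simonovits (1990), Applegate and Kannan bisect the set repeatedly with the Ham-Sandwich theorem and argue that it becomes a needle. They control the sections of the needle with the Brunn-Minkowski theorem and then solve a one-dimensional problem. The localization lemma of Lovász and Simonovits (1993) packages this reduction, but its proof contains the same kind of work. For $\beta=0$ the method gains a further factor of 2 (Dyer and Frieze (1991)), which we do not claim. Milman (2021) also uses localization to treat convexity conditions that hold up to a constant factor.

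The second applies the Prékopa-Leindler inequality to the set $(1-s)K_1+sK$, where $K$ is the whole convex set and $s$ is about $t/d$. See Bobkov (1999) for arguments of this type. This is quick when $\beta=0$. When $\beta>0$ it loses a factor $e^{-\beta}$ against a gain of order $s$, so it gives nothing for the thin sets $B$ needed in 2).

The third transports mass from one part to the other, bounds the density in transit, and integrates over time. Rajala (2012) proves Poincaré inequalities in this way, building on Lott and Villani (2007). See also Brasco and Santambrogio (2016). In Euclidean space this approach needs a transport map and an estimate of its Jacobian, as in McCann (1997).

Rajala's argument is the closest to ours, and we take from it the idea of integrating over time. Our cut is the one with which Hadwiger and Ohmann (1956) proved the Brunn-Minkowski theorem, and it may be seen as a finite relative of the map of Knothe (1957). Our contribution, which we have not seen elsewhere, is to put the time integral into the inductive hypothesis. Both sides of the isoperimetric inequality then add exactly under the cut, and no map has to be constructed. The whole proof is about as long as the Hadwiger-Ohmann proof of the Brunn-Minkowski theorem, which is just one ingredient of the needle argument.

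## 2 The random walk

Choose $\delta>0$ such that $d/\delta$ is an integer and $\alpha\delta\le1$. The choice of Applegate and Kannan is $\delta=1/\lceil\alpha\rceil$. Tile $A$ by closed cubes of side $\delta$. Let $V$ be the set of their centers, and let $C_x$ be the cube centered at $x$. Two centers are *adjacent* if their cubes have a common facet. The walk has state space $V$, and for $x\ne y$ its transition probabilities are

- $p_{xy}=\dfrac1{4n}\min\Big\{1,\dfrac{F(y)}{F(x)}\Big\}$ if $x$ and $y$ are adjacent,
- $p_{xy}=0$ otherwise.

The remaining probability $p_{xx}$ is at least $1/2$. For $S\subseteq V$ we write $F(S)=\sum_{x\in S}F(x)$.

**Proposition** The walk is irreducible, and it is reversible with stationary distribution $q(x)=F(x)/F(V)$.

**Proof** For adjacent $x,y$ the quantity
$$q(x)p_{xy}=\frac{\min\{F(x),F(y)\}}{4nF(V)}$$
is positive and symmetric in $x$ and $y$. ■

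## 3 The walk mixes rapidly

**Definition** The *conductance* of a reversible chain is $\phi=\min_S\phi_S$, where $S$ ranges over the nonempty proper subsets of $V$ and
$$\phi_S=\frac{\sum_{x\in S,\,y\notin S}q(x)p_{xy}}{\min\{q(S),\,q(V\setminus S)\}}.$$

**Theorem** (Sinclair and Jerrum) The second largest eigenvalue of a finite, irreducible, reversible Markov chain is at most $1-\phi^2/2$.

**Corollary** If the walk starts at $x_0$, its distribution $p_T$ after $T$ steps obeys
$$\sum_{x\in V}|p_T(x)-q(x)|\le \frac{(1-\phi^2/2)^T}{\sqrt{q(x_0)}}. \tag{3}$$

**Proof** By Cauchy-Schwarz, the left side is at most the norm of $p_T/q-1$ in $L^2(q)$. At $T=0$ this norm is at most $q(x_0)^{-1/2}$. All eigenvalues are nonnegative because $p_{xx}\ge1/2$, so each step multiplies the norm by at most $1-\phi^2/2$. ■

We now come to the main argument.

**Theorem 1** (weighted isoperimetry) Let $K\subset\mathbf R^n$ be a convex set of diameter at most $d$, and let $F$ be a positive function satisfying (1) and (2) on $K$. Suppose that $K=K_1\cup B\cup K_2$, where the three sets are measurable and $|x-y|\ge t>0$ whenever $x\in K_1$ and $y\in K_2$. Then
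$$\min\{\mu(K_1),\mu(K_2)\}\le \frac dt\,e^\beta\mu(B).$$

**Proof** Fix $0<\eta<t/2$. Let $K_i'$ consist of the points of $K_i$ at distance more than $\eta$ from the complement of $K$.

A *box* is a product of $n$ compact intervals, some of which may be single points. For boxes $P,Q$ and $0\le s\le1$, the set $R_s=(1-s)P+sQ$ is again a box, whose faces move linearly from those of $P$ to those of $Q$. Define
$$m(P,Q)=\min\{\mu(K_1'\cap P),\ \mu(K_2'\cap Q)\},\qquad b(P,Q)=\int_0^1\mu(B\cap R_s)\,ds.$$
We claim that for all boxes $P$ and $Q$,
$$b(P,Q)\ \ge\ \frac{t-2\eta}{d}\,e^{-\beta-2\alpha\eta}\,m(P,Q). \tag{4}$$

The theorem follows from (4). Take $P=Q$ to be a box containing $K$, so that $b(P,Q)=\mu(B)$, and let $\eta\to0$. Then $\mu(K_i')\to\mu(K_i)$, since the boundary of a convex set has volume zero.

Call the hyperplanes $x_j=k\eta$, for $1\le j\le n$ and $k\in\mathbf Z$, *walls*. A wall *crosses* a box if the box has points strictly on both sides of it. We prove (4) by induction on the number of walls crossing $P$ plus the number crossing $Q$. We may assume $m(P,Q)>0$.

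*Case 1: some wall crosses $P$ or $Q$.* Say that the wall $x_j=a$ crosses $P$; the argument for $Q$ is the same. It cuts $P$ into a lower box $P^-$ and an upper box $P^+$, which carry fractions $\theta$ and $1-\theta$ of $\mu(K_1'\cap P)$. By the intermediate value theorem, some parallel hyperplane $x_j=a'$ cuts $Q$ into a lower box $Q^-$ and an upper box $Q^+$ carrying the same fractions of $\mu(K_2'\cap Q)$. Then $m(P^-,Q^-)=\theta\, m(P,Q)$ and $m(P^+,Q^+)=(1-\theta)\,m(P,Q)$, so
$$m(P,Q)=m(P^-,Q^-)+m(P^+,Q^+).$$
For each $s$, the hyperplane $x_j=(1-s)a+sa'$ cuts $R_s$ into the boxes $(1-s)P^-+sQ^-$ and $(1-s)P^++sQ^+$, so
$$b(P,Q)=b(P^-,Q^-)+b(P^+,Q^+).$$
A wall that crosses a part of a box crosses the whole box, and the wall $x_j=a$ crosses neither $P^-$ nor $P^+$. Hence the inductive hypothesis applies to both new pairs. Adding the two inequalities gives (4).

*Case 2: no wall crosses $P$ or $Q$.* Now all sides of $P$ and $Q$, and therefore of $R_s$, have length at most $\eta$. Pick $x\in K_1'\cap P$ and $y\in K_2'\cap Q$. By the definition of $K_i'$, both $P$ and $Q$ lie in $K$, and by convexity so does $R_s$. Every point of $R_s$ is within $\eta$ of $z_s=(1-s)x+sy$.

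Applying $(1-s)u+sv\ge u^{1-s}v^s$ to each side length gives $\mathrm{Vol}(R_s)\ge \mathrm{Vol}(P)^{1-s}\,\mathrm{Vol}(Q)^s$. Using (1), then (2), then (1) again, we get
$$
\begin{aligned}
\mu(R_s)&\ge e^{-\alpha\eta}F(z_s)\,\mathrm{Vol}(R_s)\\
&\ge e^{-\beta-\alpha\eta}\,\big(F(x)\mathrm{Vol}(P)\big)^{1-s}\big(F(y)\mathrm{Vol}(Q)\big)^{s}\\
&\ge e^{-\beta-2\alpha\eta}\,\mu(P)^{1-s}\mu(Q)^s\ \ge\ e^{-\beta-2\alpha\eta}\,m(P,Q).
\end{aligned}
$$

The distance from $z_s$ to $K_1$ is $0$ at $s=0$, is at least $t$ at $s=1$, and changes at speed at most $|x-y|\le d$. So it lies strictly between $\eta$ and $t-\eta$ throughout an interval of length at least $(t-2\eta)/d$. For $s$ in this interval, every point of $R_s$ has distance strictly between $0$ and $t$ from $K_1$, and hence $R_s\subseteq B$. Integrating the bound on $\mu(R_s)$ over this interval gives (4). ■

**Remark** Case 1 loses nothing, and (2) is used only in Case 2. This is why the factor $e^\beta$ is paid just once, however many cuts are made.

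**Theorem 2** (conductance) If $F$ satisfies (1) and (2) on $A$, the walk of Section 2 has
$$\phi\ \ge\ \frac{\delta}{4e\,nd\,e^\beta}.$$
In particular, $\phi\ge 1/(4e\,nd\lceil\alpha\rceil e^\beta)$ when $\delta=1/\lceil\alpha\rceil$.

**Proof** Fix a nonempty proper subset $S$ of $V$. A *cut facet* is the common facet of $C_x$ and $C_y$ for an adjacent pair $x\in S$, $y\notin S$. Let $W$ be the sum of $\min\{F(x),F(y)\}$ over these pairs. Then
$$\phi_S=\frac{W}{4n\min\{F(S),F(V\setminus S)\}}.$$
Let $U_1$ and $U_2$ be the unions of the cubes with centers in $S$ and in $V\setminus S$. For $t>0$, let $B$ be the set of points of $A$ at distance at most $t/2$ from some cut facet, and put $K_i=U_i\setminus B$.

We check that $K_1$ and $K_2$ are at distance at least $t$. The segment from $u\in K_1$ to $v\in K_2$ is covered by the closed sets $U_1$ and $U_2$, so it contains a point $z$ of both. The cubes containing $z$ form a block that is connected under adjacency, so $z$ lies on a cut facet. Thus $|u-v|=|u-z|+|z-v|>t$.

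The $t/2$-neighborhood of a cut facet is a box of volume $t(\delta+t)^{n-1}$, and its points are within $(\delta+t)/2$ of both centers. By (1),
$$\mu(B)\le t(\delta+t)^{n-1}e^{\alpha(\delta+t)/2}\,W.$$
Also $\mu(C_x)\ge\delta^ne^{-\alpha\delta/2}F(x)$ for every $x\in V$, and $\mu(U_i)\le\mu(K_i)+\mu(B)$. Theorem 1 with $K=A$ now gives
$$
\begin{aligned}
\delta^ne^{-\alpha\delta/2}\min\{F(S),F(V\setminus S)\}&\le\Big(\frac dt e^\beta+1\Big)\mu(B)\\
&\le (de^\beta+t)(\delta+t)^{n-1}e^{\alpha(\delta+t)/2}\,W.
\end{aligned}
$$
Letting $t\to0$, we find $\phi_S\ge\delta/(4nd\,e^{\beta+\alpha\delta})$. Since $\alpha\delta\le1$, the theorem follows. ■

**Remark** The same proof applies to any box that is tiled by cubes of side $\delta$ and has longest side $d$.

## 4 Sampling from $F$

Let $F$ satisfy (1) and (2) on $A$, let $0<\epsilon\le1/2$, and let $L=\gamma\mathbf Z^n$ with $0<\gamma\le\delta$. Like Applegate and Kannan, we use the walk to select a cube and then correct by rejection. Different cubes may contain different numbers of points of $L$, so we reach $L$ through a rounding map.

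Put $M=\lfloor d/\gamma\rfloor+1$, so that $L\cap A$ has $M^n$ points. For $w\in[0,d)^n$ define $r(w)\in L\cap A$ by
$$r(w)_j=\gamma\lfloor Mw_j/d\rfloor.$$
The preimage of each point of $L\cap A$ has volume $(d/M)^n$. Since $d<\gamma M\le d+\gamma$, we have $|r(w)-w|\le\gamma$.

One *pass* of the algorithm is as follows.

1. Starting from $x_0$, run the walk for
$$T=\left\lceil 32e^2n^2(d/\delta)^2e^{2\beta}\,\ln\frac{2e^4}{\epsilon\sqrt{q(x_0)}}\right\rceil$$
steps, arriving at $x$.
2. Let $z=r(w)$, where $w$ is uniform in the interior of $C_x$.
3. Accept $z$ with probability $F(z)/(e^2F(x))$.

Independent passes are made until a point is accepted, and that point is the output.

Step 2 needs only finite precision. If the $j$-th side of $C_x$ is $[k\delta,(k+1)\delta]$, we may take $z_j=\gamma\lfloor(Mk+\xi_j)\delta/d\rfloor$, with the $\xi_j$ independent and uniform in $\{0,\dots,M-1\}$. This uses $O(n\log M)$ random bits on average.

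**Proposition** The expected number of passes is at most $e^4$. Hence the expected number of steps of the walk is
$$O\!\left(n^2(d/\delta)^2e^{2\beta}\Big(\log\frac1\epsilon+\log\frac1{q(x_0)}\Big)\right).$$

**Proof** We have $|z-x|\le\gamma+\delta/2\le2/\alpha$. By (1), the acceptance probability in step 3 lies between $e^{-4}$ and $1$. ■

**Proposition** Let $c=1/\sum_{z\in L\cap A}F(z)$, and let $\Pr[z]$ be the probability that the output is $z$. Then
$$\sum_{z\in L\cap A}\big|\Pr[z]-cF(z)\big|\le\epsilon.$$
In particular, $|\Pr[z]-cF(z)|\le\epsilon$ for every $z\in L\cap A$.

**Proof** This is a short computation from (3) and Theorem 2, given in the Appendix.

**Remark** The choice $\delta=1/\lceil\alpha\rceil$ gives result 3) of the Introduction. Applegate and Kannan write $\alpha^2$ for $\lceil\alpha\rceil^2$, which is of the same order when $\alpha\ge1$. For smaller $\alpha$, take $\delta=d/\lceil d\alpha\rceil$. Then either $d/\delta\le2d\alpha$, or there is only one cube and step 1 can be omitted.

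## 5 References

D. Applegate and R. Kannan, *Sampling and integration of near log-concave functions*, Proceedings of the 23rd Annual ACM Symposium on Theory of Computing (1991), 156-163.

S. G. Bobkov, *Isoperimetric and analytic inequalities for log-concave probability measures*, Annals of Probability 27 (1999), 1903-1921.

L. Brasco and F. Santambrogio, *A note on some Poincaré inequalities on convex sets by optimal transport methods*, Springer Proceedings in Mathematics & Statistics (2016).

M. Dyer and A. Frieze, *Computing the volume of convex bodies: a case where randomness provably helps*, Proceedings of Symposia in Applied Mathematics 44 (1991), 123-169.

H. Hadwiger and D. Ohmann, *Brunn-Minkowskischer Satz und Isoperimetrie*, Mathematische Zeitschrift 66 (1956), 1-8.

H. Knothe, *Contributions to the theory of convex bodies*, Michigan Mathematical Journal 4 (1957), 39-52.

J. Lott and C. Villani, *Weak curvature conditions and functional inequalities*, Journal of Functional Analysis 245 (2007), 311-333.

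L. Lovász and M. Simonovits, *The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume*, Proceedings of the 31st IEEE Symposium on Foundations of Computer Science (1990), 346-354.

L. Lovász and M. Simonovits, *Random walks in a convex body and an improved volume algorithm*, Random Structures and Algorithms 4 (1993), 359-412.

R. J. McCann, *A convexity principle for interacting gases*, Advances in Mathematics 128 (1997), 153-179.

E. Milman, *The quasi curvature-dimension condition with applications to sub-Riemannian manifolds*, Communications on Pure and Applied Mathematics 74 (2021); arXiv:1908.01513.

L. E. Payne and H. F. Weinberger, *An optimal Poincaré inequality for convex domains*, Archive for Rational Mechanics and Analysis 5 (1960), 286-292.

T. Rajala, *Local Poincaré inequalities from stable curvature conditions on metric spaces*, Calculus of Variations and Partial Differential Equations 44 (2012), 477-494; arXiv:1107.4842.

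A. Sinclair and M. Jerrum, *Approximate counting, uniform generation and rapidly mixing Markov chains*, Information and Computation 82 (1989), 93-133.

## Appendix

**Proof of the second proposition of Section 4** Write $\|\cdot\|$ for the $l_1$ norm. By (3), Theorem 2 and the choice of $T$,
$$\|p_T-q\|\le\frac{e^{-\phi^2T/2}}{\sqrt{q(x_0)}}\le\frac{\epsilon}{2e^4}.$$

Let $g(z)$ be the probability that a given pass accepts $z$. The passes are independent, so the output has distribution $g/\|g\|$. Let $h(z)$ be the corresponding probability when $x$ is drawn from $q$ instead of $p_T$. Then
$$h(z)=\sum_{x\in V}\frac{F(x)}{F(V)}\cdot\frac{\mathrm{Vol}(C_x\cap r^{-1}(z))}{\delta^n}\cdot\frac{F(z)}{e^2F(x)}=\frac{(d/M)^n}{e^2\delta^nF(V)}\,F(z),$$
so $h/\|h\|=cF$.

Steps 2 and 3 are the same in both experiments, which gives $\|g-h\|\le\|p_T-q\|$. Also $\|h\|\ge e^{-4}$, since every acceptance probability is at least $e^{-4}$. Therefore
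$$\left\|\frac g{\|g\|}-\frac h{\|h\|}\right\|\le\frac{2\|g-h\|}{\|h\|}\le\epsilon.\qquad ■$$
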